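# Value Iteration Is Communication-Optimal for Distributed Minimax Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many bits must be exchanged to solve a dynamic program when each agent knows the model only on its own states. For $n$ states, horizon $H=1/(1-\alpha)$ and accuracy $\varepsilon$, value iteration can be run with $O(nH\log(1/\varepsilon))$ bits, which is $H$ times the length of the solution. We prove that for minimax problems this is optimal up to a constant factor, for all $8\le H\le\sqrt n/\log^2 n$ and $2^{-n}\le\varepsilon\le1/3$. The lower bound holds for arbitrary randomized algorithms, for two or more agents, and even if the value of only one state is required. Hence no form of aggregation, quantization or scheduling saves more than a constant factor in the worst case. In particular, there are deterministic routing games of polynomial size, with $n$ border states, in which estimating one value to constant accuracy takes $\Omega(n^{3/2}/\log^2n)$ bits.

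## I. Introduction

Distributed value iteration assigns each state to an agent, which repeatedly updates its value and passes it on [2], [3]. Its convergence rests only on the Bellman operator being a monotone contraction [4], so it applies equally to Markov decision processes (MDPs), worst-case control and zero-sum games. Its drawback is that the value function is transmitted again at every iteration. Vertovec and Margellos [1] reduce this traffic by letting each agent send one aggregate of its values, with transmissions triggered by a threshold. The price is an error that does not vanish. This raises the question of whether a better scheme could keep the savings and remove the error. There appears to be ample room, since value iteration sends about $1/(1-\alpha)$ times as many bits as it takes to write down the solution.

Existing lower bounds do not answer this question. Shihab [5] bounds the number of rounds by the distance between machines, and the number of bits by the length of the solution times the number of links it must cross. The bounds of [6] concern a class of Q-learning algorithms in which all agents sample the same model. Strong bounds are known for general linear systems [7] and Brouwer fixed points [8], [9], but they do not apply to contractions in the maximum norm. In the other direction, such contractions can be solved with a number of evaluations that is polynomial in the dimension and logarithmic in the horizon [10]. Value iteration therefore cannot be optimal for every horizon. To our knowledge, no two-agent lower bound beyond the length of the solution was known.

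The difficulty is that a contraction forgets its past. An algorithm need not reproduce the iterates, and the fixed point is short and easy to verify. We use problems that take about $n$ bits of communication to solve but have a unique certificate of about $\sqrt n$ bits. Problems of this kind are known from work on pointer functions and cheat sheets [11]–[14]. Ours is a variant of these, analyzed with the lifting theorem of [15]. The new step is to pack about $\sqrt n$ of them into one contraction on $n$ states. Each problem uses a constant fraction of the states as workspace, keeps those that hold its certificate, and releases the rest to the next problem at a slightly smaller amplitude.

Our contributions are as follows. (i) We determine the communication complexity of distributed minimax dynamic programming up to a constant factor, for horizons up to $\sqrt n/\log^2n$. (ii) We show that the hard instances can be taken to be deterministic games of polynomial size when the accuracy is inverse polynomial. (iii) We derive lower bounds for aggregated, event-triggered and asynchronous schemes.

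Section II gives the model and a one-bit version of value iteration. Section III proves that this algorithm is optimal. Section IV applies the result to routing, and Section V lists what remains open.

## II. Problem Setup

### A. Multi-agent minimax dynamic programming

Let $\mathcal X$ be a set of $n$ states. A controller chooses an input $u$, an adversary chooses a disturbance $w$, and the optimal cost satisfies $J^*=F(J^*)$, where

$$F_i(J)=\min_u\max_w\sum_j p(i,u,w,j)\big[g(i,u,w,j)+\alpha J(j)\big].\tag{1}$$

The sum may include a terminal state of value zero. We write $H=1/(1-\alpha)$ for the horizon and $\|\cdot\|$ for the maximum norm. Logarithms are natural unless a base is shown.

**Assumption II.1 (Monotonicity and contraction).** If $J\le J'$ then $F(J)\le F(J')$. Moreover, $\|F(J)-F(J')\|\le\alpha\|J-J'\|$ for all $J,J'$, and $\|J^*\|\le1$.

The first two properties hold for every operator (1), and the third fixes the unit of cost. The states are partitioned into sets $I_1,\dots,I_q$, and agent $\ell$ knows only the maps $F_i$ with $i\in I_\ell$.

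**Assumption II.2 (Partition and communication).** No agent owns more than $2n/3$ states. The agents share a broadcast channel and a source of random bits, and their local computation is unrestricted. The random bits and the bits sent so far determine who speaks next.

The *cost* of an algorithm is the largest number of bits it sends on any instance.

### B. Distributed value iteration

Algorithm 1 maintains a common estimate $V^k$ and a radius $R^k$ that bounds its error. Quantizing within a shrinking region is a standard technique [16], [17]. We include the algorithm as the benchmark for our lower bound.

> **Algorithm 1: One-bit value iteration**
>
> 1. Set $V^0=0$ and $R^0=1$.
> 2. For $k=0,1,\dots$:
>    - The owner of each state $i$ broadcasts $s_i=+1$ if $F_i(V^k)\ge V^k(i)$, and $s_i=-1$ otherwise.
>    - All agents set $V^{k+1}=V^k+\frac{1-\alpha}{2}R^k s$ and $R^{k+1}=\frac{1+\alpha}{2}R^k$.

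## III. Algorithm analysis

Our main result is that Algorithm 1 is optimal up to a constant factor.

**Theorem III.1.** Consider Assumptions II.1 and II.2.

(a) For every $\varepsilon\in(0,1)$, Algorithm 1 gives all agents a vector within $\varepsilon$ of $J^*$ at cost $n\lceil2H\log(1/\varepsilon)\rceil$.

(b) There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $H\ge8$ and $2^{-n}\le\varepsilon\le1/3$, and fix a state $i_0$. Suppose that, on every instance, an algorithm lets the owner of $i_0$ estimate $J^*(i_0)$ within $\varepsilon$ with probability at least $2/3$. Then its cost is at least

$$c\,n\,\min\Big\{H,\frac{\sqrt n}{\log^2n}\Big\}\log\frac1\varepsilon .$$

This holds even for operators (1) with deterministic transitions.

Thus, for $H\le\sqrt n/\log^2n$, the optimal cost in this range is

$$\Theta\Big(\frac{n}{1-\alpha}\log\frac1\varepsilon\Big).$$

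*Proof of (a).* Suppose $\|V^k-J^*\|\le R^k$. If $s_i=+1$, then
$$J^*(i)\ge F_i(V^k)-\alpha R^k\ge V^k(i)-\alpha R^k .$$
So $J^*(i)$ lies in $[V^k(i)-\alpha R^k,\,V^k(i)+R^k]$, an interval with midpoint $V^{k+1}(i)$ and radius $R^{k+1}$. The case $s_i=-1$ is symmetric. By induction, $\|V^k-J^*\|\le R^k\le e^{-k/(2H)}$. ∎

For part (b), we first construct a hard problem with short certificates. We then embed many copies of it in a Bellman operator, and finally extend the embedding to high accuracy.

### A. A hard problem with short certificates

For an integer $m\ge2$, let $K$ be the least power of two such that $h:=m\log_2K+1\le K/2$. Then $K=\Theta(m\log m)$ and $m\le K$.

Fix a matrix $G\in\mathbb F_2^{h\times K}$ such that every nontrivial combination of its rows has more than $K/10$ ones. Such a matrix exists, because a random one fails with probability at most $2^h\cdot2^{0.47K}\cdot2^{-K}<1$. The rows of $G$, together with any set of at most $K/10$ unit vectors, are linearly independent. Consequently:

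$$\text{if } s\in\mathbb F_2^K \text{ is uniform and } |Q|\le K/10,\text{ then }(Gs,\,s|_Q)\text{ is uniform.}\tag{2}$$

A *table* has $m$ columns. Column $c$ consists of a vector of *flags* $d_c\in\{0,1\}^K$ and a *key* $s_c\in\{0,1\}^K$, so there are $2mK$ entries in all. The table is *valid* if it has a column $c^*$ such that:

- $d_{c^*}=0$;
- on reading $Gs_{c^*}$ as $(r_1,\dots,r_m,a)\in\{1,\dots,K\}^m\times\{0,1\}$, every other column $c$ has exactly one flag equal to one, in position $r_c$.

The column $c^*$ is then unique, and we call $a$ the *answer* of the table. Its *certificate* is the set consisting of all entries of column $c^*$ and the $m-1$ flags equal to one. It has at most $3K$ entries.

For $T$ valid tables, let $f_T$ be the sum of their answers modulo two.

**Lemma III.2.** For every $T\ge1$, a randomized decision tree that computes $f_T$ on valid tables with error at most $1/3$ has depth greater than $TmK/2000$.

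*Proof.* Consider one table first. Let $\mu$ be the distribution on valid tables in which $c^*$ and all keys are independent and uniform. Let $\nu$ be the distribution in which all keys are uniform and every $d_c$ is a uniform unit vector, all independently.

Fix a deterministic tree of depth $D$. Call a leaf *$c$-quiet* if its path reads at most $K/10$ entries of column $c$ and finds no flag equal to one there.

Any path reads more than $K/10$ entries in at most $10D/K$ columns. Under $\nu$, the nonzero flag of column $c$ is among the first $\lfloor K/10\rfloor$ flags read in that column with probability at most $1/10$. Indeed, once everything except $d_c$ is fixed, the order in which these flags are read is fixed until a one is found. Hence

$$\frac1m\sum_c\nu(\text{the leaf is $c$-quiet})\ge\frac9{10}-\frac{10D}{mK}.\tag{3}$$

Let $\lambda$ be a $c$-quiet leaf, and condition $\mu$ on $c^*=c$. By (2), the key bits read on the path to $\lambda$, the positions $r_{c'}$ and the answer are independent and uniform. The flags read in column $c$ agree with the path with probability one. So, for both values of $a$,

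$$\mu(\text{the leaf is }\lambda,\ \text{the answer is }a\mid c^*=c)\ge\tfrac12\nu(\lambda).$$

The error of the tree under $\mu$ is therefore at least half the right-hand side of (3). It is at least $2/5$ when $D\le mK/100$.

Now suppose that a randomized tree of depth $D'$ computes $f_T$. Fix its random choices so that it errs with probability at most $1/3$ on $T$ independent samples from $\mu$. Some table is read at most $D'/T$ times on average. Stop the tree whenever it is about to exceed $20D'/T$ reads of that table. By Markov's inequality, the error is now at most $1/3+1/20<2/5$.

By averaging, the other tables can be fixed without increasing this error. Their answers are then constants, and we obtain a tree for one table with depth at most $20D'/T$ and error below $2/5$. Hence $20D'/T>mK/100$. ∎

We pass from queries to communication using the following result of Chattopadhyay, Filmus, Koroth, Meir and Pitassi, specialized to inner products.

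**Theorem III.3 ([15]).** There are absolute constants $c_0,c_1>0$ with the following property. Let $f$ be a partial Boolean function of $M$ bits whose randomized decision-tree complexity, for error $1/3$, is $D$. Let $b\ge c_0\log_2M$. Suppose that Alice holds $x_1,\dots,x_M\in\mathbb F_2^b$ and Bob holds $y_1,\dots,y_M\in\mathbb F_2^b$. Then every public-coin protocol that computes $f(\langle x_1,y_1\rangle,\dots,\langle x_M,y_M\rangle)$ with error at most $1/3$ uses at least $c_1b(D-c_0)$ bits.

From now on, set $b=\lceil3c_0\log_2n\rceil$, and let $m$ be the largest integer with $12mKb\le n/3$. For large $n$,

$$mKb=\Theta(n),\qquad m=\Theta(\sqrt n/\log n).\tag{4}$$

We represent each table entry as the inner product of a $b$-bit *block* held by Alice and one held by Bob. A pair of inputs $(x,y)$ is *valid* if all the resulting tables are valid. For $T\le n^2$ tables there are at most $n^3$ entries, so Lemma III.2 and Theorem III.3 give:

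$$\text{computing } f_T\text{ on valid pairs requires }\Omega(nT)\text{ bits}\qquad(1\le T\le n^2).\tag{5}$$

### B. Embedding many tables in one Bellman operator

The agents can be divided into two groups that each own at least $n/3$ states. If some agent owns that many, let it form one group. Otherwise, add agents to a group until its share first reaches $n/3$. Alice will simulate the group that owns $i_0$, and Bob the other. Denote their sets of states by $A$ and $B$.

A *game circuit* is an acyclic circuit with real inputs and constants in $[-1,1]$. Its gates are $\min$, $\max$ and the *discount gates*

$$v\mapsto(1-\alpha)g+\alpha v,\qquad g\in[-1,1].$$

Every path from an input to an output must contain exactly one discount gate.

An operator computed by game circuits is a monotone $\alpha$-contraction and maps $[-1,1]^n$ into itself. It therefore satisfies Assumption II.1. By distributivity, each output is a minimum of maxima of constants and terms $(1-\alpha)g+\alpha J(j)$. So the operator has the form (1) with deterministic transitions.

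**Lemma III.4.** Let $3/4\le\alpha<1$, $\theta_t=(2\alpha-1)^t$ and $1\le T\le m$. To every pair $(x,y)$ describing $T$ tables one can assign an operator $F$, computed by game circuits of size polynomial in $n$, with the following properties.

1. The components $F_i$ with $i\in A$ depend only on $x$ and $J|_B$. Those with $i\in B$ depend only on $y$ and $J|_A$.
2. If $(x,y)$ is valid, the fixed point $z$ has entries in $\{0,\pm\theta_1,\dots,\pm\theta_{T+1}\}$. Moreover, $z(i_0)=\theta_{T+1}$ if $f_T=1$, and $z(i_0)=-\theta_{T+1}$ otherwise.
3. Each of $A$ and $B$ is divided, independently of $(x,y)$, into pairs of *twins* and unused states. For valid inputs, $z$ takes opposite values on twins and is zero on unused states.

*Proof.* We first specify $z$ and then build circuits with $F(z)=z$. Since a contraction has only one fixed point, it suffices to evaluate the circuits at $z$. We allow negation gates $v\mapsto-v$ until Step 5.

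*Step 1: The fixed point.* Form $5mK$ disjoint *slots*, each consisting of $b$ states of $A\setminus\{i_0\}$ and $b$ states of $B$. Treat the tables in the order $t=1,\dots,T$.

At level $t$, *place* entry number $e$ of table $t$ in the $e$-th slot that has not been retained at an earlier level. Then *retain* the slots containing the certificate of table $t$. At most $3KT\le3mK$ slots are ever retained, so there is always room for all $2mK$ entries.

If a slot is retained at level $t$, its states hold the two blocks of the entry placed there. Alice's block is stored in $A$ and Bob's in $B$, with bit one written as $\theta_t$ and bit zero as $-\theta_t$. Slots that are never retained hold zeros. The value $z(i_0)$ is as in property 2.

*Step 2: Computing with partly known inputs.* For $\theta\in(0,1]$, say that a wire carries the bit one *at strength $\theta$* if its value is at least $\theta$. It carries the bit zero at strength $\theta$ if its value is at most $-\theta$. Reading AND, OR and NOT as $\min$, $\max$ and negation gives three rules.

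- **(R1)** If all inputs of a Boolean circuit carry their bits at strength $\theta$, so do its outputs.
- **(R2)** If one input of an AND carries zero at strength $\theta$, so does its output, whatever the other inputs are.
- **(R3)** Suppose that wires $\chi_1,\chi_2,\dots$ carry the indicator of an index $k^*$ at strength $\theta$, and that $v_{k^*}$ carries a bit at strength $\theta$. Then $\max_k\min(\chi_k,v_k)$ carries that bit at strength $\theta$, whatever the other $v_k$ are.

To *clip* a wire at $\theta$ is to apply $v\mapsto\max(-\theta,\min(\theta,v))$. This turns a bit carried at strength $\theta$ into exactly $\pm\theta$.

*Step 3: Recovering the certificates.* We describe Alice's circuit; Bob's is symmetric. Its input is $z|_B$, and her own bits enter as constants $\pm1$. We build wires that carry:

- the placement at level $t$, meaning all bits "entry $e$ is in slot $k$", at strength $\theta_{t-1}$;
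- the indicator of the certificate of table $t$, and its answer, at strength $\theta_t$.

The first placement is constant. Suppose that the placement at level $t$ is available. For each entry, use (R3) to select Bob's $b$ states in its slot. Feed them, together with Alice's block, into a Boolean circuit for the inner product. If the entry belongs to the certificate, these states hold Bob's block at strength $\theta_t$. The resulting wire then carries the entry at strength $\theta_t$. We claim nothing about the wires of the other entries.

For each column $c$, let $\chi_c$ be the AND of its negated flag wires. All flags of column $c^*$ belong to the certificate, so $\chi_{c^*}$ carries one at strength $\theta_t$. Every other column has a flag equal to one in the certificate, so by (R2) its wire $\chi_c$ carries zero at strength $\theta_t$.

Now (R3) recovers the key $s_{c^*}$ at strength $\theta_t$. The column $c^*$ and its key determine the certificate and the answer. The certificate and the current placement determine the next placement. These maps have Boolean circuits of polynomial size, so (R1) completes the induction.

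This is where the key is needed: it allows the circuit to conclude at strength $\theta_t$ that an entry lies outside the certificate, without being able to read that entry.

*Step 4: Reproducing $z$ through discount gates.* Fix one of Alice's states $i$ in a slot. For each level $t$, we form two wires.

First take the bit of Alice's block that the placement at level $t$ assigns to $i$, or zero if there is none. It is available at strength $\theta_{t-1}\ge\theta_t/\alpha$. Clip it at $\theta_t/\alpha$ and apply the discount gate with $g=0$. This gives a wire $\sigma_t=\pm\theta_t$, which equals $z(i)$ if the slot is retained at level $t$.

Next take the bit "the slot of $i$ is retained at level $t$", which is available at strength $\theta_t$. Clip it at $\theta_t$ and apply the discount gate with $g=\theta_t$. This gives

$$\rho_t=\begin{cases}\theta_t,&\text{if the slot is retained at level }t,\\ (1-2\alpha)\theta_t=-\theta_{t+1},&\text{otherwise.}\end{cases}$$

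Set $o_{T+1}=0$ and, for $t=T,\dots,1$,

$$o_t=\max\Big\{\min(\rho_t,\sigma_t),\ \min\big(o_{t+1},\max(-\rho_t,\sigma_t)\big)\Big\}.$$

We claim that $o_t=z(i)$ if the slot is retained at some level at least $t$, and that $o_t=0$ otherwise. Assume this for $t+1$, so that $|o_{t+1}|\le\theta_{t+1}$.

If the slot is retained at level $t$, then $\min(\rho_t,\sigma_t)=\max(-\rho_t,\sigma_t)=\sigma_t$, and so $o_t=\sigma_t=z(i)$. Otherwise,

$$\min(\rho_t,\sigma_t)\le-\theta_{t+1}\le o_{t+1}\le\theta_{t+1}\le\max(-\rho_t,\sigma_t),$$

and so $o_t=o_{t+1}$. This proves the claim, and we set $F_i=o_1$.

For the state $i_0$, compute $f_T$ from the answers at strength $\theta_T$. Clip it at $\theta_{T+1}/\alpha$ and apply the discount gate with $g=0$. Every path from an input to an output now contains exactly one discount gate, and $F(z)=z$.

*Step 5: Removing negations.* Give each used state a twin with the same owner, and extend $z$ by assigning the opposite value to the twin. Likewise, give each gate a twin, obtained by exchanging $\min$ and $\max$, negating constants and the parameter $g$, and reading the twin inputs. A negation gate is then replaced by swapping a wire with its twin.

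At the extended $z$, twin wires have opposite values, so $z$ is still a fixed point. Each side uses at most $2(5mKb+1)\le12mKb\le n/3$ states. On the remaining states, set $F_i=0$. ∎

Since $2\alpha-1=1-2/H>e^{-3/H}$ for $H\ge4$, and $T+1\le2T$, we have

$$\theta_{T+1}>\delta\qquad\text{whenever}\qquad1\le T\le\frac H6\log\frac1\delta.\tag{6}$$

### C. High accuracy

Lemma III.4 runs out of slots after $m$ tables. The next lemma reuses them by adding solutions at widely separated scales. Its proof uses a monotone form of McShane's extension formula [18].

**Lemma III.5.** Let $n$ be large and $8\le H\le\sqrt n$. Put $T=\min\{m,\lfloor H\log n/12\rfloor\}$ and $\eta=n^{-5}$, and let $E\ge1$. To every valid pair $(x,y)$ describing $ET$ tables one can assign a deterministic operator (1) satisfying Assumption II.1, such that:

1. its components on $A$ are determined by $x$, and those on $B$ by $y$;
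2. any estimate of $J^*(i_0)$ within $\eta^E$ determines $f_{ET}$.

*Proof.* Divide the tables into $E$ batches of $T$. Apply Lemma III.4 to each batch with discount factor $\alpha_0=1-2/H$, whose horizon is $H/2$. Let $z^0,\dots,z^{E-1}$ be the fixed points, and let $\theta_t$ refer to $\alpha_0$.

By (6), $\theta_{T+1}>1/n$. Distinct numbers in $\{0,\pm\theta_1,\dots,\pm\theta_{T+1}\}$ therefore differ by at least $4/(nH)\ge n^{-2}$. Define

$$Z(x,y)=\sum_{k=0}^{E-1}\eta^kz^k .$$

Then $\|Z\|\le\theta_1/(1-\eta)\le1$.

Consider $Z=Z(x,y)$ and $Z'=Z(x,y')$ for two valid pairs with the same $x$. Subscripts $A$ and $B$ will denote restrictions. We claim that

$$\|Z_A-Z'_A\|\le\alpha\|Z_B-Z'_B\|.\tag{7}$$

If all batches have equal fixed points, there is nothing to prove. Otherwise, let $k$ be the first batch with $z^k\ne z'^k$, and put $\Delta=\|z_B^k-z'^k_B\|$. Property 1 of Lemma III.4 gives $\|z_A^k-z'^k_A\|\le\alpha_0\Delta$. In particular $\Delta>0$, and hence $\Delta\ge n^{-2}$. Later batches contribute at most $3\eta^{k+1}$ to each coordinate of $Z-Z'$. Thus

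$$\frac{\|Z_A-Z_A'\|}{\|Z_B-Z_B'\|}\le\frac{\alpha_0\Delta+3\eta}{\Delta-3\eta}\le\alpha,$$

because $(\alpha-\alpha_0)\Delta=\Delta/H\ge6\eta$. This proves (7).

Let $\mathcal Z(x)$ be the finite set of vectors $Z(x,y')$ with $(x,y')$ valid. For $i\in A$, define

$$F_i(J)=\min_{Z'\in\mathcal Z(x)}\ \max_{j\in B}\ \big[Z'(i)-\alpha Z'(j)+\alpha J(j)\big].$$

This has the form (1) and is determined by $x$. Evaluate it at $J=Z$. Because twins have opposite values, $\max_{j\in B}(Z(j)-Z'(j))=\|Z_B-Z'_B\|$. By (7), every term of the minimum is at least $Z(i)$, and the term $Z'=Z$ equals $Z(i)$. Defining the components on $B$ symmetrically gives $J^*=Z$.

Finally, $Z(i_0)=\theta_{T+1}\sum_k\pm\eta^k$, where the $k$-th sign is the value of $f_T$ on batch $k$. Different sign patterns give values at least $\theta_{T+1}\eta^{E-1}>2\eta^E$ apart. An estimate within $\eta^E$ therefore determines all the signs, and hence $f_{ET}$. ∎

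*Proof of Theorem III.1(b).* First suppose that $H\le\sqrt n/\log^2n$. Given an algorithm of cost $C$, Alice and Bob build their parts of an operator and simulate their agents, using at most $C$ bits.

If $\varepsilon\ge n^{-10}$, use Lemma III.4 with
$$T=\min\{m,\lfloor H\log(1/\varepsilon)/6\rfloor\}.$$
By (4), $H\log(1/\varepsilon)=O(m)$, so $T=\Omega(H\log(1/\varepsilon))$. By (6), $|J^*(i_0)|>\varepsilon$. The sign of Alice's estimate therefore gives $f_T$ with probability at least $2/3$, and she announces it with one further bit. By (5), $C+1=\Omega(nH\log(1/\varepsilon))$.

If $2^{-n}\le\varepsilon<n^{-10}$, use Lemma III.5 with
$$E=\lfloor\log(1/\varepsilon)/(5\log n)\rfloor .$$
Then $\varepsilon\le\eta^E$, so Alice learns $f_{ET}$. By (4), $T=\Omega(H\log n)$, which gives $ET=\Omega(H\log(1/\varepsilon))$. Since $ET\le n^2$, (5) yields the same bound.

For larger $H$, use the instances built for the horizon $\sqrt n/\log^2n$, whose discount factor is some $\alpha'<\alpha$. They are also $\alpha$-contractions, so they satisfy Assumption II.1. Their fixed points satisfy (7) and its counterpart for Bob. The extension formula in the proof of Lemma III.5 thus gives deterministic operators (1), with discount factor exactly $\alpha$, that have the same fixed points. ∎

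The lower bound does not come from the amount of information in the solution. A vector described by $O(n\log(H/\varepsilon))$ bits certifies the answer, since the agents can check its Bellman residual locally. The cost lies in finding that vector.

## IV. Application to worst-case routing

### A. Set-up

As in the case study of [1], let each agent know the roads of one region. We take the $n$ states to be the border junctions. Junctions inside a region are part of its agent's private data.

A game circuit describes such a region, with the vehicle travelling from outputs towards inputs. A $\min$ gate is a junction at which the driver chooses a road. A $\max$ gate is a junction at which an adversary closes all roads but one. A constant is an exit with a terminal cost. A discount gate is a road with cost $(1-\alpha)g$, after which all further costs are multiplied by $\alpha$.

The fixed point $J^*$ is then the least cost that the driver can guarantee. Adding one to every constant and every parameter $g$ makes all costs nonnegative and raises $J^*$ by one.

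### B. Results

For $\varepsilon\ge n^{-10}$, the proof of Theorem III.1 uses only networks of polynomial size. Taking $\varepsilon=1/3$ and $H=\sqrt n/\log^2n$, we find that estimating the cost from one junction requires $\Omega(n^{3/2}/\log^2n)$ bits. The theorem also limits the usual ways of reducing traffic, including those that convey information by remaining silent.

**Corollary IV.1.** Let $n\ge n_0$, $8\le H\le\sqrt n/\log^2n$ and $n^{-10}\le\varepsilon\le1/3$, and let no agent own more than $2n/3$ states. Put $W=nH\log(1/\varepsilon)$. Consider a scheme that estimates $J^*(i_0)$ within $\varepsilon$, with probability at least $2/3$, on all the networks of Lemma III.4. The following bounds hold in the worst case.

1. If each agent broadcasts at most one $p$-bit aggregate per iteration, however it is chosen, then $\Omega(W/(qp))$ iterations are needed.
2. If such broadcasts are event-triggered and there are at most $S$ iterations, then $\Omega(W/(p+\log(qS)))$ broadcasts are needed.
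3. If the scheme accesses the model only through single-state evaluations $F_i(J)$, each rounded to $p$ bits, then $\Omega(W/p)$ evaluations are needed, however $i$ and $J$ are chosen.

*Proof.* In each case, Alice and Bob simulate the scheme, and we compare their cost with the lower bound $\Omega(W)$.

For part 1, they use at most $p+1$ bits per agent and iteration.

For part 2, each announces the next iteration at which one of their agents would speak if the other group stayed silent. They advance to the earlier of the two, exchange the messages of that iteration together with the senders' names, and repeat. This takes $O(p+\log(qS))$ bits per broadcast, and $O(\log S)$ bits to terminate.

For part 3, both run the scheme with shared random bits, and the owner of $i$ answers each evaluation with $p$ bits. ∎

Part 1 applies to any refinement of [1] that is accurate on these networks, for example one that adapts the aggregation weights. Sending $q$ numbers in place of $n$ increases the number of iterations, relative to Algorithm 1, by a factor of order at least $n/(qp)$. Part 3 shows that no order of asynchronous updates saves more than a factor $O(p)$ over full sweeps.

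## V. Conclusion

We showed that one-bit value iteration is communication-optimal, up to a constant factor, for minimax dynamic programming with horizons up to $\sqrt n/\log^2n$. In this range, any scheme that does asymptotically better must use properties of the problem beyond monotonicity and contraction.

The result has two limits. The hard instances use both a controller and an adversary, so the lower bound makes no claim about MDPs with a single decision maker. For longer horizons, our bound stays at $\Omega(n^{3/2}\log(1/\varepsilon)/\log^2n)$ and we have no matching algorithm. Value iteration eventually ceases to be optimal [10], and it remains open whether this happens already near $H=\sqrt n$.
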